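\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\uR}{\underline{R}}
\newcommand{\uQ}{\underline{Q}}

\begin{document}
\title{A Sharp Criterion for Global Optimality of Linear Feedback in Partially Observed and Semi-Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon quadratic control of continuous-time jump linear systems by linear feedback whose gain depends only on time and on the observed cluster of the mode. Jafari and Savla stated that the coupled first-order conditions of this problem are sufficient for optimality. We show that they are not, and prove a sharp replacement in terms of two residual indices $\epsilon,\eta$ of a solution and an explicit function $\Theta$. If $\Theta(\epsilon,\eta)\le1$, and in particular if $\epsilon+\eta\le1/2$, the solution is globally optimal among such gains, for any dimension, horizon and exogenous jump process. For every pair with $\epsilon>0$ and $\Theta(\epsilon,\eta)>1$, some four-mode system has a solution with these indices that is not even locally optimal. For scalar semi-Markov systems an optimal gain always exists, and it is the only solution of the first-order conditions if the residual holding-time laws at different ages agree within a factor of two. In higher dimension, with positive definite state weight and initial second moment, a unique optimal gain exists if this factor is close enough to one, depending on the plant. Finally, for plants that switch with the observed process, the conditions are sufficient for every plant if and only if that process is Markov.
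\end{abstract}

\section{Introduction}

Plants subject to faults, load changes or network outages are commonly described by a family of linear models and a random process that selects the active one. The controller often sees only part of that process. In a Markov jump linear system with partially observable modes (MJLSPOM), it knows which \emph{cluster} of modes is active, but not which mode. A semi-Markov jump linear system (S-MJLS) under mode-dependent feedback is similar: the time already spent in the mode helps to predict the next jump, but the gain does not use it.

For a fully observed Markov chain, coupled Riccati equations give the optimal controller \cite{Wonham}. Quadratic control has also been solved for general random coefficients \cite{Bismut} and for renewal transitions \cite{Safaei}, when the controller may use the relevant history. If one gain must serve several modes, the problem is nonconvex. The usual tools are matrix inequalities that bound the cost \cite{doVal}, and first-order conditions solved by iteration \cite{Mariton,Vargas,Bettiol}.

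Jafari and Savla \cite{JS} made two stronger assertions. Their Theorem~1 states that, in continuous time, the first-order conditions are necessary and sufficient for every MJLSPOM, although they report that sufficiency fails in discrete time. Their Theorem~2 states that an explicit averaged Riccati law is optimal when the modes of each cluster share the same matrices, as they do for a S-MJLS with phase-type (PH) holding times. The necessity statement is correct. We show that the sufficiency statement and the optimality of the averaged law are false.

The closest valid global results that we know come from policy optimization. Under a nondegenerate initial state, stationary gains are optimal for one linear system \cite{Fazel} and for fully observed jump systems \cite{Jansch}. Fujinami \emph{et al.} \cite{Fujinami} prove global convergence, from an initial gain of comparable cost, for a gain shared by sufficiently similar systems; see also \cite{Nguyen,Fujinami2,Fed}. These shared-gain results concern constant gains, discrete time and an unknown parameter that does not switch. The heterogeneity allowed in \cite{Fujinami} shrinks as a high power of the optimal cost.

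This paper makes three contributions. First, we give a test for global optimality that uses only the solution of the first-order conditions and has no constant depending on the dimension, the horizon or the jump process. The test involves two indices, and we find the exact set of positive index pairs that guarantee optimality (Theorem~\ref{main}). Second, we prove existence and uniqueness of optimal gains for classes of S-MJLSs defined by the holding-time laws, with no PH approximation. For scalar plants the condition on these laws is independent of the plant and the horizon (Theorem~\ref{scalar}). For nondegenerate plants of higher dimension it depends on both (Theorem~\ref{near}). Third, we show that no non-Markov process makes the first-order conditions sufficient for all two-dimensional plants (Theorem~\ref{dich}).

Section~\ref{pre} fixes notation and Section~\ref{prob} states the problem. Section~\ref{gen} treats general MJLSPOM, Section~\ref{semi} treats S-MJLSs, and Section~\ref{conc} concludes. The Appendix contains the proofs.

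\section{Preliminaries and Notations}\label{pre}

We work on $[0,\tf]$ with a complete, right-continuous filtration $(\F_t)$. Processes are progressively measurable unless stated otherwise, and are identified if they agree $dt\times\mathbb P$-almost everywhere. We write
$$\langle v,w\rangle=\E\int_0^{\tf}v^\top w\,dt,\qquad \|v\|_W^2=\langle v,Wv\rangle,\qquad \|v\|=\|v\|_I .$$
The Euclidean and spectral norms are denoted by $|\cdot|$, and the pseudoinverse of $\Sigma$ by $\Sigma^+$.

The \emph{cluster process} $c(t)$ is an adapted, right-continuous step process with finitely many values. Its indicators are $\delta_k(t)=\mathbf 1\{c(t)=k\}$, and $\bar\mu_k(t)=\E[\delta_k(t)]$. A process is \emph{cluster-dependent} if it equals $Y_{c(t)}(t)$ for deterministic measurable functions $Y_k$.

Suppose $c$ is semi-Markov and starts a new sojourn at time $0$. Its \emph{age} is the time since the current sojourn began. Let $\nu_{k,a}$ be the joint law of the residual holding time and the next mode, given mode $k$ and age $a$. It is defined when the holding time exceeds $a$ with positive probability.

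\begin{defn}
The \emph{memory ratio} $\kappa\in[1,\infty]$ is the least constant such that $\nu_{k,a}\le\kappa\,\nu_{k,a'}$ for all $k$ and all $a,a'\in[0,\tf]$ for which these laws are defined.
\end{defn}

A homogeneous Markov chain has $\kappa=1$.

For a square-integrable random vector $x$, let $P_x$ be the orthogonal projection in $L^2(\mathbb P)$ onto the span of the components of $x$. It acts on vectors componentwise. The next lemma rests on the classical symmetry of principal angles between subspaces \cite{Stewart}. Its useful feature is that nothing is assumed about the second moment of $y$ or the size of $\Delta$.

\begin{lemma}\label{angle}
Let $x,y\in\mathbb R^n$ and $m\in\mathbb R^p$ be square-integrable, with $\Sigma=\E[xx^\top]\succ0$ and $\E[mm^\top]\preceq\sigma^2I$. Let $v=\Delta y$ for a deterministic matrix $\Delta$, and let $w=(I-P_y)(y-x)$. Then
$$\big|\E[v^\top(m-P_xm)]\big|^2\le\sigma^2\,\E[|v|^2]\;\E[w^\top\Sigma^{-1}w].$$
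\end{lemma}

\emph{Proof}: See the Appendix.

\section{Problem Statement}\label{prob}

The plant and the cost are
\begin{gather}
\dot x=A(t)x+B(t)u,\qquad x(0)=x_0\in\mathbb R^{n_x},\qquad u(t)\in\mathbb R^{n_u},\\
J=\E\Big[\int_0^{\tf}(x^\top Qx+u^\top Ru)\,dt+x^\top(\tf)Sx(\tf)\Big].
\end{gather}
Here $A,B,Q,R$ are bounded processes unaffected by the control, $S$ is bounded and $\F_{\tf}$-measurable, and $x_0$ is bounded and $\F_0$-measurable. We assume that $Q,S\succeq0$ and that $R$ is uniformly positive definite.

A \emph{causal control} is any square-integrable process $u$. A \emph{gain} is a bounded cluster-dependent matrix $\Gamma$, applied as $u=\Gamma x$. A gain is \emph{optimal} if it minimizes $J$ over all gains.

Fix a gain $\Gamma$ with trajectory $x$. Put $\bar A=A+B\Gamma$ and $L=Q+\Gamma^\top R\Gamma$. On each sample path, let the non-adapted matrix $Z$ solve
\begin{equation}\label{Z}
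-\dot Z=\bar A^\top Z+Z\bar A+L,\qquad Z(\tf)=S.
\end{equation}
The \emph{co-state} $\Lambda$, the \emph{residual matrix} $M$ and the \emph{residual} $m$ are
$$\Lambda(t)=\E[Z(t)\mid\F_t],\qquad M=R\Gamma+B^\top\Lambda,\qquad m=Mx .$$
Set $\Sigma_k=\E[xx^\top\delta_k]$ and $G_k=\E[mx^\top\delta_k]$. The gain is \emph{stationary} if $G_k(t)=0$ for all $k$ and almost all $t$. Since $\Lambda$ can be replaced by $Z$ in $G_k$, this notion does not depend on the filtration.

In a MJLSPOM, the matrices depend on a finite Markov chain $r(t)$ with rates $\pi_{ij}$ and probabilities $\mu_i(t)$, and $c(t)=k$ when $r(t)$ lies in cluster $\mathcal C_k$. Then $\Lambda(t)=\Lambda_{r(t)}(t)$. With $X_i=\E[xx^\top\mathbf 1\{r(t)=i\}]$, stationarity becomes the system (4)--(6) of \cite{JS}:
\begin{gather}
\sum_{i\in\mathcal C_k}(R_i\Gamma_k+B_i^\top\Lambda_i)X_i=0,\label{js1}\\
-\dot\Lambda_i=\bar A_i^\top\Lambda_i+\Lambda_i\bar A_i+L_i+\sum_j\pi_{ij}\Lambda_j,\qquad\Lambda_i(\tf)=S_i,\label{js2}\\
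\dot X_i=\bar A_iX_i+X_i\bar A_i^\top+\sum_j\pi_{ji}X_j .\label{js3}
\end{gather}

We shall use a standard cost-difference identity, whose discrete-time form appears in \cite{Fazel}.

\begin{lemma}\label{ident}
Let $v$ be a square-integrable process and let $\dot y=\bar Ay+Bv$ on $[t_0,\tf]$, with $y(t_0)$ bounded and $\F_{t_0}$-measurable. Then
\begin{equation}\label{storage}
\E\Big[y^\top(\tf)Sy(\tf)+\int_{t_0}^{\tf}y^\top Ly\,dt\Big]=\E\Big[y^\top(t_0)\Lambda(t_0)y(t_0)+2\int_{t_0}^{\tf}v^\top B^\top\Lambda y\,dt\Big].
\end{equation}
If $u$ is a causal control with trajectory $y$, and $v=u-\Gamma y$, then
\begin{equation}\label{diff}
J(u)-J(\Gamma)=\|v\|_R^2+2\langle v,My\rangle .
\end{equation}
A gain is stationary if and only if all directional derivatives of $J$ vanish there. In particular, optimal gains are stationary.
\end{lemma}

\emph{Proof}: See the Appendix.

Our subject is the converse of the last statement. It can fail even for scalar systems with constant coefficients.

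\begin{example}\label{ex1}
Take one cluster of two equally likely modes that never switch. Let $A_i=Q_i=0$, $(B_1,B_2)=(1,3)$, $(R_1,R_2)=(2\cdot10^{-4},18)$, $(S_1,S_2)=(2,0)$ and $x_0=\tf=1$. With $y(t)=\exp\int_0^t\Gamma$, the states in the two modes are $y$ and $y^3$. Hence
$$J=\int_0^1\Big(\frac{d}{dt}w(y)\Big)^2dt+y(1)^2,\qquad w(y)=\int_y^1\sqrt{10^{-4}+9\xi^4}\,d\xi .$$
The function $f(y)=w(y)^2+y^2$ satisfies $f(1)=1$, $f(0)\le1.01^2$ and $f(1/3)\ge(26/27)^2+1/9>1.03$. Its maximum on $[0,1]$ is therefore attained at an interior point $y^*$. Define a smooth gain by $w(y(t))=t\,w(y^*)$. The first variation of $J$ there is $f'(y^*)\,\delta y(1)=0$, so (\ref{js1})--(\ref{js3}) hold. This gain costs more than $1.03$, whereas the zero gain costs $1$. $\hfill\square$
\end{example}

\begin{remark}
The sufficiency proof in \cite{JS} takes the optimal cost-to-go to be linear in the $X_i$. However, the gain in (\ref{js1}), and with it the co-state, depends on the $X_i$. Bellman's equation is thus verified along one trajectory only.
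\end{remark}

\section{Optimal Control for MJLSPOM}\label{gen}

The results of this section hold in the full generality of Section~\ref{prob}. Fix cluster-dependent matrices $\uQ,\uR$ with $0\preceq\uQ\preceq Q$ and $\uR\preceq R$, where $\uR$ is uniformly positive definite. If the weights are cluster-dependent, take $\uQ=Q$ and $\uR=R$. Define
$$W_k=\uQ_k+\Gamma_k^\top\uR_k\Gamma_k,\qquad\lambda_k=\lambda_{\min}\big(W_k^{1/2}\Sigma_kW_k^{1/2}\big).$$

\begin{defn}
A gain \emph{has indices} $(\epsilon,\eta)\in[0,\infty)^2$ if, almost everywhere and for all $k$,
\begin{equation}\label{ind}
M^\top R^{-1}M\preceq\epsilon^2L,\qquad\E[mm^\top\delta_k]\preceq\eta^2\lambda_k\uR_k .
\end{equation}
\end{defn}

For a MJLSPOM, (\ref{ind}) can be read off a solution of (\ref{js1})--(\ref{js3}). The first inequality is checked for each $M_i=R_i\Gamma_k+B_i^\top\Lambda_i$. In the second, the left side is $\sum_{i\in\mathcal C_k}M_iX_iM_i^\top$, and $\Sigma_k=\sum_{i\in\mathcal C_k}X_i$. Let
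\begin{gather}
\Theta(\epsilon,\eta)=\max\big\{4(\cos\phi-\theta)(\theta+\eta\sin\phi):\ |\theta|\le\epsilon,\ 0\le\phi\le\pi/2\big\},\label{Theta}\\
g^2=\int_0^{\tf}\sum_k\tr\big[\uR_k^{-1}G_k\Sigma_k^+G_k^\top\big]\,dt .
\end{gather}
The number $g\ge0$ vanishes for a stationary gain. The following is our main result.

\begin{theorem}\label{main}\leavevmode
\begin{enumerate}[(i)]
\item Let $\Gamma$ have indices $(\epsilon,\eta)$, and write $\Theta=\Theta(\epsilon,\eta)$. For every gain $\Gamma'$, with trajectory $y$,
\begin{equation}\label{growth}
J(\Gamma')-J(\Gamma)\ge(1-\Theta)V^2-2gV,\qquad V=\|(\Gamma'-\Gamma)y\|_R .
\end{equation}
Consequently, if $\Theta\le1$, then $\Gamma$ is optimal if and only if it is stationary. If $\Theta<1$, then
\begin{equation}\label{PL}
J(\Gamma)-\inf_{\Gamma'}J(\Gamma')\le\frac{g^2}{1-\Theta},
\end{equation}
and, when $\Gamma$ is also stationary, every optimal gain produces the same control as $\Gamma$.
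\item Let $\epsilon>0$, $\eta\ge0$ and $\Theta(\epsilon,\eta)>1$. There is a MJLSPOM with a stationary gain that has indices $(\epsilon,\eta)$ and is not a local minimizer in the supremum norm. It has one cluster of four modes, $n_x=3$, $n_u=1$, piecewise constant matrices and deterministic $x_0$.
\item If $\epsilon+\eta\le1/2$, then $\Theta(\epsilon,\eta)\le1$.
\end{enumerate}
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] The bound $1/2$ is sharp at both ends. Taking $\theta=0$ gives $\Theta\ge2\eta$. Taking $\theta=1/2$ and a small $\phi$ gives $\Theta(1/2,\eta)>1$ for every $\eta>0$.
\item[(ii)] The competitor $\Gamma'$ may be arbitrarily large, and its state may have a singular second moment. Inequality (\ref{PL}) applies to approximate solutions of (\ref{js1}), such as the iterates of a numerical scheme.
\item[(iii)] Sharpness refers to what the two indices can guarantee. A particular gain may be optimal without passing the test. Also, (\ref{ind}) requires the residual to vanish wherever $\lambda_k=0$, so some gains have no finite indices.
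\end{itemize}
\end{remark}

We next compare a gain with all causal controls, including nonlinear ones and those that see the hidden mode. Part (i) below is the stochastic maximum principle \cite{Bismut}. The threshold in part (ii) is the familiar gain margin of the quadratic regulator \cite{Safonov}.

\begin{prop}\label{causal}
(i) A gain minimizes $J$ over all causal controls if and only if $m=0$. (ii) If the first inequality in (\ref{ind}) holds with $\epsilon<1/2$, then $J(\Gamma)\le\frac{(1-\epsilon)^2}{1-2\epsilon}J(u)$ for every causal control $u$.
\end{prop}

\emph{Proof}: See the Appendix.

\section{Optimal Control of S-MJLSs}\label{semi}

We call a plant \emph{switched} if $A,B,Q,R$ are cluster-dependent, $S=S_{c(\tf)}$, and $x_0$ is independent of $c$. For such a plant we use the filtration generated by $x_0$ and $c$. A S-MJLS is a switched plant with $c$ semi-Markov. Its holding times need not be PH, or even have densities.

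\subsection{Existence and Uniqueness of Optimal Gains}

In a S-MJLS, $Z(t)\succeq0$ is a function of the future path of $c$. Given the current mode, the residual holding time and the next mode, that path is independent of the past. So in mode $k$ at age $a$ we have $\Lambda(t)=\Lambda_{k,a}(t)=\int\Psi_{k,t}\,d\nu_{k,a}$, where $\Psi_{k,t}\succeq0$ does not depend on $a$. Hence, for every gain,
\begin{equation}\label{spread}
\Lambda_{k,a}(t)\preceq\kappa\,\Lambda_{k,a'}(t).
\end{equation}
This leads to conditions that can be checked before any equation is solved.

\begin{theorem}\label{scalar}
Let $n_x=n_u=1$, let $x_0\ne0$ be deterministic, and let $B$ and $R$ be cluster-dependent. The coefficients $A,Q,S$ may depend on hidden modes.
\begin{enumerate}[(i)]
\item An optimal gain exists.
\item Suppose that for every stationary gain, almost every $t$ and every $k$ with $\bar\mu_k(t)>0$, we have $\operatorname{ess\,sup}\Lambda(t)\le2\operatorname{ess\,inf}\Lambda(t)$ on $\{c(t)=k\}$. Then there is exactly one stationary gain, and it is optimal.
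\end{enumerate}
By (\ref{spread}), part (ii) applies to every scalar S-MJLS with such an $x_0$ and $\kappa\le2$.
\end{theorem}

\emph{Proof}: See the Appendix.

For instance, suppose the conditional holding-time densities are $f_{kj}(t)=w_{kj}(t)e^{-\beta_kt}$, where $w_k\le w_{kj}(t)\le\sqrt2\,w_k$ for constants $w_k>0$. The density of $\nu_{k,a}$ is proportional to $p_{kj}w_{kj}(a+s)e^{-\beta_ks}$, where $p_{kj}$ are the transition probabilities. This function and its normalizing constant each vary with $a$ by a factor of at most $\sqrt2$. Thus $\kappa\le2$ on every horizon.

We do not claim that $2$ is the best bound on $\kappa$, but the hypothesis cannot be dropped.

\begin{example}
Start in mode $1$ or $2$ with equal probability. Mode $1$ lasts one time unit and leads to mode $2$, which lasts $5/2$ units and leads to an absorbing mode $3$. Let $\tf=3$, $x_0=1$ and $A=Q=0$, with
$$(B_k)=(1,\mathbf 1_{[1,2]}(t),0),\qquad(R_k)=(1.26,1,1),\qquad(S_k)=(0,45,0).$$
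Put $y_1=\exp\int_0^1\Gamma_1$ and $y_2=\exp\int_1^2\Gamma_2$. The Cauchy--Schwarz inequality gives
$$2J\ge f(y_1,y_2)=1.26(y_1-1)^2+(1+y_1^2)(y_2-1)^2+45y_1^2y_2^2 .$$
Equality holds if the state moves at constant speed on each of these two intervals and the gain vanishes wherever $B=0$. At $(1/2,1/10)$ the gradient of $f$ vanishes, its Hessian is positive definite, and $f=1.44$. The corresponding gain is a local minimizer. It is not optimal, since $f\to1.26$ as $(y_1,y_2)\to(0,1)$. $\hfill\square$
\end{example}

In higher dimension, Theorem~\ref{main} gives the following.

\begin{theorem}\label{near}
Consider a S-MJLS with $Q$ uniformly positive definite and $\E[x_0x_0^\top]\succ0$. There are constants $\bar\Gamma$ and $\kappa_0>1$, depending only on the plant matrices, $\tf$ and the law of $x_0$, with the following property. If $\kappa\le\kappa_0$, there is a unique optimal gain, and a gain is optimal if and only if it is stationary and $|\Gamma|\le\bar\Gamma$ almost everywhere.
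\end{theorem}

\emph{Proof}: See the Appendix.

\subsection{Dependency of Sufficiency on the Jump Process}

The plant-independent conclusion of Theorem~\ref{scalar} is special to dimension one. The next theorem shows this, and also settles the status of the law proposed in \cite[Theorem~2]{JS}, namely (\ref{js2}) together with
\begin{equation}\label{avg}
\Gamma_k=-R_k^{-1}B_k^\top\,\frac{\sum_{j\in\mathcal C_k}\mu_j\Lambda_j}{\sum_{j\in\mathcal C_k}\mu_j}.
\end{equation}

\begin{theorem}\label{dich}
Fix the cluster process and the horizon.
\begin{enumerate}[(i)]
\item If $c$ is a Markov process on $[0,\tf]$, possibly inhomogeneous, then every stationary gain of every switched plant minimizes $J$ over all causal controls.
\item Otherwise, there is a switched plant with $n_x=n_u=2$, continuous matrices $A_k,B_k,Q_k,R_k$ and deterministic $x_0$ that has a stationary gain which is not optimal. If $c$ is the cluster process of a finite Markov chain, then no gain satisfying (\ref{js2}) and (\ref{avg}) is optimal for this plant.
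\end{enumerate}
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] Part (ii) applies, on every horizon, to two alternating modes with PH holding times that are not both exponential. Indeed, at time $t$ the age in either mode has a positive density on $(0,t)$. The Markov property would make both hazard rates constant near zero, and hence everywhere by analyticity.
\item[(ii)] The proof appends an idle state, which a competing gain uses as memory. Zheng and Tang \cite{Zheng} use such an augmentation to expose suboptimal LQG controllers. Here the extra state records the switching history.
\end{itemize}
\end{remark}

\section{Conclusion}\label{conc}

The coupled first-order conditions for cluster-dependent feedback do not by themselves imply optimality, even in continuous time. They do when the residual indices satisfy $\Theta(\epsilon,\eta)\le1$, and no other pair with $\epsilon>0$ gives this guarantee. For scalar S-MJLSs a memory ratio of at most two suffices. Beyond dimension one, only Markov observations give sufficiency for all switched plants.

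Two questions remain open. One is the best bound on $\kappa$ in Theorem~\ref{scalar}. The other is whether the region of Theorem~\ref{main} can be enlarged for switched plants, since our extremal examples have different dynamics within a cluster.

\begin{thebibliography}{99}
\bibitem{Wonham} W. M. Wonham, ``Random differential equations in control theory,'' in \emph{Probabilistic Methods in Applied Mathematics}, vol.~2. Academic Press, 1970.
\bibitem{Bismut} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol.~14, 1976.
\bibitem{Safaei} F. R. Pour Safaei, K. Roh, S. R. Proulx, and J. P. Hespanha, ``Quadratic control of stochastic hybrid systems with renewal transitions,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{doVal} J. B. R. do Val, J. C. Geromel, and A. P. C. Gon\c{c}alves, ``The $H_2$-control for jump linear systems: cluster observations of the Markov state,'' \emph{Automatica}, vol.~38, 2002.
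\bibitem{Mariton} M. Mariton, \emph{Jump Linear Systems in Automatic Control}. Marcel Dekker, 1990.
\bibitem{Vargas} A. N. Vargas, E. F. Costa, and J. B. R. do Val, ``On the control of Markov jump linear systems with no mode observation: application to a DC motor device,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, 2013.
\bibitem{Bettiol} P. Bettiol, D. Inoue, M. G\'omez-Aedo, D. Kalise, and R. B. Vinter, ``Averaged-cost control with shared feedback under model uncertainty,'' arXiv:2611.19019, 2026.
\bibitem{JS} S. Jafari and K. Savla, ``A principled approximation framework for optimal control of semi-Markov jump linear systems,'' arXiv:1707.09800, 2017.
\bibitem{Fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{Jansch} J. P. Jansch-Porto, B. Hu, and G. Dullerud, ``Policy optimization for Markovian jump linear quadratic control: gradient-based methods and global convergence,'' arXiv:2011.11852, 2020.
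\bibitem{Fujinami} T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, ``Policy gradient for LQR with domain randomization,'' arXiv:2503.24371, 2025.
\bibitem{Nguyen} A. Nguyen-Le and N. Matni, ``On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis,'' arXiv:2603.14197, 2026.
\bibitem{Fujinami2} T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, ``Policy gradient over history-dependent policy classes for LQR with domain randomization,'' arXiv:2609.16300, 2026.
\bibitem{Fed} ``Globally convergent federated LQR for heterogeneous dynamics,'' arXiv:2612.31165, 2026.
\bibitem{Stewart} G. W. Stewart and J.-G. Sun, \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{Safonov} M. G. Safonov and M. Athans, ``Gain and phase margin for multiloop LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Zheng} Y. Zheng and Y. Tang, ``No spurious local minima in full-order linear quadratic Gaussian control,'' arXiv:2609.32875, 2026.
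\end{thebibliography}

\section*{Appendix}

\emph{Proof of Lemma~\ref{angle}}: Let $H=P_y(I-P_x)$. The components of $v$ lie in the range of $P_y$, so $\E[v^\top(m-P_xm)]=\E[v^\top Hm]$. The map $a\mapsto a^\top m$ from $\mathbb R^p$ to $L^2(\mathbb P)$ has norm at most $\sigma$. Hence $\E|Hm|^2\le\sigma^2\|H\|_{\rm HS}^2$, where HS denotes the Hilbert--Schmidt norm. Since $\operatorname{rank}P_y\le n=\operatorname{rank}P_x$,
$$\|H\|_{\rm HS}^2=\operatorname{rank}P_y-\tr(P_xP_y)\le n-\tr(P_xP_y)=\|(I-P_y)P_x\|_{\rm HS}^2 .$$
The components of $\Sigma^{-1/2}x$ form an orthonormal basis of the range of $P_x$, and $(I-P_y)x=-w$. So the last expression equals $\E[w^\top\Sigma^{-1}w]$. The Cauchy--Schwarz inequality completes the proof. $\hfill\blacksquare$

\emph{Proof of Lemma~\ref{ident}}: By (\ref{Z}), $\frac d{dt}(y^\top Zy)=-y^\top Ly+2v^\top B^\top Zy$ on each path. Integrate and take expectations. As $y,v,B$ are adapted, $Z$ may be replaced by $\Lambda$, which gives (\ref{storage}). Taking $v=0$ shows that $J(\Gamma)=\E[x_0^\top\Lambda(0)x_0]$. Then (\ref{diff}) follows from
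$$y^\top Qy+u^\top Ru=y^\top Ly+2v^\top R\Gamma y+v^\top Rv .$$
The gain $\Gamma+s\Delta$ has trajectory $x+O(s)$. By (\ref{diff}), the derivative of its cost at $s=0$ is $2\int\sum_k\tr[\Delta_k^\top G_k]\,dt$. This vanishes for all $\Delta$ exactly when all $G_k$ vanish. $\hfill\blacksquare$

\emph{Proof of Theorem~\ref{main}}:

\emph{Part (i)}: Let $v=(\Gamma'-\Gamma)y$ and $\tilde x=y-x$, so that $\dot{\tilde x}=\bar A\tilde x+Bv$ and $\tilde x(0)=0$. Put $\varrho=\|\tilde x\|_L$. Lemma~\ref{ident} gives
\begin{align}
\varrho^2&\le2\langle v,M\tilde x\rangle-2\langle v,R\Gamma\tilde x\rangle,\label{a1}\\
J(\Gamma')-J(\Gamma)&=V^2+2\langle v,M\tilde x\rangle+2\langle v,m\rangle.\label{a2}
\end{align}
At each time, split $\tilde x=\tilde x_\parallel+\tilde x_\perp$, where $\tilde x_\parallel\delta_k=P_{y\delta_k}(\tilde x\delta_k)$ for every $k$. These projections are given by pseudoinverses of Gram matrices, so they are measurable in $t$. Put $\beta=\|\tilde x_\perp\|_W$ and $D=R-\uR\succeq0$. Since $L\succeq W+\Gamma^\top D\Gamma$ and $W$ is cluster-dependent,
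$$\varrho^2\ge\beta^2+\|\Gamma\tilde x_\parallel\|_{\uR}^2+\|\Gamma\tilde x\|_D^2 .$$
The components of $v\delta_k$ lie in the span of those of $y\delta_k$. Therefore
$$\langle v,R\Gamma\tilde x\rangle=\langle v,\uR\Gamma\tilde x_\parallel\rangle+\langle v,D\Gamma\tilde x\rangle .$$
As $V^2=\|v\|_{\uR}^2+\|v\|_D^2$, we obtain
\begin{equation}\label{a3}
|\langle v,R\Gamma\tilde x\rangle|\le V\sqrt{\varrho^2-\beta^2}.
\end{equation}

Next define $\hat m$ by $\hat m\delta_k=P_{x\delta_k}(m\delta_k)=G_k\Sigma_k^+x\delta_k$. Then $\|\hat m\|_{\uR^{-1}}=g$, so $|\langle v,\hat m\rangle|\le gV$. Fix $t$ and $k$ with $\lambda_k>0$. Apply Lemma~\ref{angle} to $x\delta_k$, $y\delta_k$, $\uR_k^{-1/2}m\delta_k$ and $\uR_k^{1/2}v\delta_k$, with $\sigma^2=\eta^2\lambda_k$. Since $\lambda_k\Sigma_k^{-1}\preceq W_k$,
$$\big|\E[v^\top(m-\hat m)\delta_k]\big|^2\le\eta^2\,\E[v^\top\uR_kv\,\delta_k]\;\E[\tilde x_\perp^\top W_k\tilde x_\perp\delta_k].$$
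This also holds if $\lambda_k=0$, because then $m\delta_k=0$. Take square roots, sum over $k$, integrate, and apply the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{a4}
|\langle v,m\rangle|\le gV+\eta V\beta .
\end{equation}

If $V\varrho=0$, then (\ref{growth}) follows from (\ref{a2}) and (\ref{a4}), since $\beta\le\varrho$ and $\Theta\ge0$. Otherwise write $\beta=\varrho\sin\phi$ with $\phi\in[0,\pi/2]$, and $\langle v,M\tilde x\rangle=-\theta V\varrho$. The first inequality in (\ref{ind}) gives $|\theta|\le\epsilon$. Now (\ref{a1})--(\ref{a4}) become
$$\varrho\le2V(\cos\phi-\theta),\qquad J(\Gamma')-J(\Gamma)\ge V^2-2V\varrho(\theta+\eta\sin\phi)-2gV .$$
If $\theta+\eta\sin\phi\le0$, then (\ref{growth}) is immediate. If not, substitute the first inequality into the second and use (\ref{Theta}).

The equivalence for $\Theta\le1$ follows from (\ref{growth}) and Lemma~\ref{ident}. Minimizing over $V$ gives (\ref{PL}). If $g=0$, $\Theta<1$ and $\Gamma'$ is optimal, then $V=0$. Thus $y=x$ and the two controls agree.

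\emph{Part (ii)}: By continuity, choose $\phi$ and $|\theta|<\epsilon$ with $4(\cos\phi-\theta)(\theta+\eta\sin\phi)>1$. The two factors have a nonnegative sum, so both are positive. Put $\varrho=2(\cos\phi-\theta)$.

Take four equally likely modes $i=(\sigma,\tau)\in\{-1,1\}^2$ that never switch. Let $R=1$, $Q=\operatorname{diag}(0,1,1)$ and $\Gamma=(-1,0,0)$, so that $L=W=I$. For $K\ge1$ define
$$\xi_i=(\tau,1,K\sigma\tau)^\top,\qquad d_i=(\cos\phi,-\sigma\sin\phi,0)^\top,\qquad M_i=-\theta d_i^\top+(0,0,\zeta_i),$$
where $\zeta_i=(\eta\sigma+\theta d_i^\top\xi_i)/(K\sigma\tau)$. Then $M_i\xi_i=\eta\sigma$. Fix $K$ so large that $|M_i|^2=\theta^2+\zeta_i^2\le\epsilon^2$.

We build a plant with these residual matrices. Let $h_i=(M_i-\Gamma)^\top$, so that $d_i^\top h_i=\varrho/2$. The matrix
$$F_i=\tfrac12I+(h_id_i^\top-d_ih_i^\top)/\varrho$$
satisfies $F_i+F_i^\top=I$ and $\varrho F_id_i=h_i$. The vector $w_i=2F_i\xi_i$ satisfies $w_i^\top\xi_i=|\xi_i|^2$. Therefore
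$$\Lambda_i=I+(w_iw_i^\top-\xi_i\xi_i^\top)/|\xi_i|^2$$
is positive definite, and $\Lambda_i\xi_i=w_i$. Set
$$\bar A_i=-\Lambda_i^{-1}F_i,\qquad B_i=\Lambda_i^{-1}h_i,\qquad A_i=\bar A_i-B_i\Gamma,\qquad S_i=\Lambda_i .$$
Then $\bar A_i^\top\Lambda_i+\Lambda_i\bar A_i=-I$. So $\bar A_i$ is Hurwitz, the co-state is the constant $\Lambda_i$, and the residual matrix is $\Gamma+h_i^\top=M_i$.

Start mode $i$ at $x(0)=\xi_i$. Since $\bar A_i\xi_i=-\xi_i/2$, we have $x=e^{-t/2}\xi_i$ and $m=\eta\sigma e^{-t/2}$. It follows that
$$\E[mx^\top]=0,\qquad\E[xx^\top]=e^{-t}\operatorname{diag}(1,1,K^2),\qquad\E[m^2]=\eta^2e^{-t}.$$
Thus $\Gamma$ is stationary and has indices $(\epsilon,\eta)$ on every horizon.

Now perturb it to $\Gamma+se^{t/2}(0,1,0)$. The trajectory is $x+sz+O(s^2)$, where $\dot z=\bar A_iz+B_i$ and $z(0)=0$. In (\ref{diff}) we have $v=s+s^2e^{t/2}z_2+O(s^3)$. Since $\E[m]=0$, the cost changes by
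$$s^2\int_0^{\tf}\E\big[1+2M_iz+2\eta\sigma z_2\big]\,dt+O(s^3).$$
As $t\to\infty$, $z\to-\bar A_i^{-1}B_i=\varrho d_i$. The integrand therefore tends to $1-2\varrho(\theta+\eta\sin\phi)<0$. Fix $\tf$ so large that the integral is negative. Then every small $s\ne0$ lowers the cost.

To make the initial state deterministic, fix any $x_0\ne0$ and prepend a unit time interval with $B=0$, $Q=0$, $R=1$ and $\Gamma=0$. On that interval use the generator $A_i$ of a rotation combined with a dilation, chosen so that $e^{A_i}x_0=\xi_i$. There $M=0$, so stationarity and (\ref{ind}) are preserved.

\emph{Part (iii)}: Let $a=\frac12+\epsilon\le1$ and $b=a^2+(\frac12-\epsilon)^2=\frac12+2\epsilon^2\le a$. Then $\sqrt a-\sqrt b\ge(a-b)/2=(1-a)\epsilon$. Hence, for $|\theta|\le\epsilon$ and $\eta\le\frac12-\epsilon$,
$$a(\cos\phi-\theta)+(\theta+\eta\sin\phi)\le\sqrt b+(1-a)\epsilon\le\sqrt a .$$
If the product in (\ref{Theta}) is positive, both of its factors are positive. The arithmetic--geometric mean inequality then gives $4a(\cos\phi-\theta)(\theta+\eta\sin\phi)\le a$. $\hfill\blacksquare$

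\emph{Proof of Proposition~\ref{causal}}: (i) If $m=0$, the right side of (\ref{diff}) is $\|v\|_R^2+2\langle v,M(y-x)\rangle$. By (\ref{diff}) with zero initial state, this is the cost of the control $\Gamma(y-x)+v$ from that state, so it is nonnegative. If $m\ne0$, the choice $v=-sm$ changes the cost by $-2s\|m\|^2+O(s^2)$.

(ii) Let $V=\|v\|_R$. Since $\|y\|_L^2=\|y\|_Q^2+\|u-v\|_R^2$, we have $\|y\|_L\le\sqrt{J(u)}+V$. By (\ref{diff}),
$$J(\Gamma)\le J(u)-(1-2\epsilon)V^2+2\epsilon V\sqrt{J(u)}\le\Big(1+\frac{\epsilon^2}{1-2\epsilon}\Big)J(u),$$
which is the stated bound. $\hfill\blacksquare$

The next two proofs share a compactness lemma. Gains are given the topology of $L^2(dt\times\mathbb P)$, and are set to zero where $\bar\mu_k(t)=0$.

\begin{lemma}\label{compact}
Let $B,R$ be cluster-dependent. Let $x_0$ be independent of $(c,A,Q,S)$, with $\E[x_0x_0^\top]\succ0$. On any uniformly bounded set of gains, $\Sigma_k\succeq\alpha\bar\mu_kI$ for some $\alpha>0$ depending only on the bounds, $\tf$ and $\E[x_0x_0^\top]$. On such a set, the map
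$$(\T\Gamma)_k=-R_k^{-1}B_k^\top\,\E[\Lambda xx^\top\delta_k]\,\Sigma_k^{-1}$$
is continuous and has relatively compact range. Its fixed points are the stationary gains.
\end{lemma}

\emph{Proof}: The closed-loop transition matrices and their inverses are uniformly bounded. Together with independence, this gives the bound on $\Sigma_k$ and a uniform bound on $\T\Gamma$. Any sequence of gains has a subsequence along which all $\Gamma_k$ and $\Gamma_k^\top R_k\Gamma_k$ converge weakly$^*$ in $L^\infty(0,\tf)$. Then $\bar A$ and $L$ converge weakly$^*$ on every sample path. By the Arzel\`a--Ascoli theorem and uniqueness for the limiting linear equation, the transition matrices converge uniformly on that path. So $x(t)$ and $Z(t)$ converge. Replacing $\Lambda$ by $Z$ in $\T$ and using dominated convergence, we see that $\T\Gamma$ converges. If the gains converge in $L^2$, the weak$^*$ limits are those of the limiting gain, which proves continuity. Finally, $G_k=R_k(\Gamma-\T\Gamma)_k\Sigma_k$. $\hfill\blacksquare$

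\emph{Proof of Theorem~\ref{scalar}}: Let $\hat\E[Y]$ be the cluster-dependent process equal to $\E[Yx^2\delta_k]/\Sigma_k$ on $\{c(t)=k\}$. Then $\T\Gamma=-(B/R)\hat\E[\Lambda]$. Put $\omega=B^2/R$.

\emph{Step 1: Invariant sets.} For $N\ge\sup S$, let $U_N\ge N$ solve
$$-\dot U_N=2(\sup|A|)U_N+\sup Q,\qquad U_N(\tf)=N.$$
Let $\K_N$ be the closed convex set of gains $\Gamma=-(B/R)p$ with $p$ cluster-dependent and $0\le p\le U_N$. For any bounded $p\ge0$, (\ref{Z}) shows that $Y=U_N-Z$ satisfies
\begin{equation}\label{comp}
-\dot Y\ge2(A-\omega p)Y+\omega p(2U_N-p),\qquad Y(\tf)\ge0 .
\end{equation}
If $p\le U_N$, this gives $Z\le U_N$. Hence $\T\K_N\subseteq\K_N$.

For a stationary gain we may take $p=\hat\E[\Lambda]$. Then $p\le U_N+w$, where $w(t)=\operatorname{ess\,sup}\,(Z(t)-U_N(t))_+$. By (\ref{comp}), $w(t)\le C\int_t^{\tf}w$, so $w=0$. Thus every stationary gain lies in every $\K_N$.

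\emph{Step 2: Existence.} Fix $N$. The constants below are uniform on $\K_N$, where $x^2$ is bounded above and away from zero. For $\Gamma,\Gamma+d\in\K_N$ and $z(t)=\int_0^tBd$, (\ref{diff}) reads
\begin{equation}\label{sd}
J(\Gamma+d)-J(\Gamma)=\E\int_0^{\tf}x^2e^{2z}(Rd^2+2dM)\,dt .
\end{equation}
We have $\|z\|\le C\|d\|$ and $\hat\E[M]=R(\Gamma-\T\Gamma)$. So $J$ is continuous, and (\ref{sd}) is at most $-2\langle d,Rx^2(\T\Gamma-\Gamma)\rangle+C\|d\|^2$. For every sufficiently small $h>0$, the continuous map $H\Gamma=\Gamma+h(\T\Gamma-\Gamma)$ of $\K_N$ into itself therefore satisfies
\begin{equation}\label{desc}
J(H\Gamma)\le J(\Gamma)-\alpha_1h\|\T\Gamma-\Gamma\|^2,\qquad\alpha_1>0.
\end{equation}
Along a minimizing sequence in $\K_N$, this forces $\T\Gamma-\Gamma\to0$. By Lemma~\ref{compact}, a subsequence converges to a stationary gain that minimizes $J$ on $\K_N$. By Step~1, the minimum value does not depend on $N$.

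Given an arbitrary gain, set it to zero wherever $B\Gamma\ge0$. This increases neither $x^2$ nor $\Gamma^2$ on any path, so it does not increase the cost. The result has the form $-(B/R)p$ with $p\ge0$. It is the bounded pointwise limit of the gains $-(B/R)\min(p,N)\in\K_N$. This proves (i).

\emph{Step 3: Uniform local growth.} Let $\Gamma$ be stationary and assume the hypothesis of (ii). Almost surely,
$$\sup_t|z(t)|\le C\sum_k\int_{\bar\mu_k>0}|d_k|\,dt .$$
For uniformly bounded $d$, the right side tends to zero with $\|d\|$, because $d_k$ then tends to zero in measure on $\{\bar\mu_k>0\}$. Expanding (\ref{sd}) and using $\hat\E[M]=0$ gives
$$J(\Gamma+d)-J(\Gamma)=\mathcal Q(d)+o(\|d\|^2),\qquad\mathcal Q(d)=\E\int_0^{\tf}x^2(Rd^2+4dzM)\,dt,$$
uniformly over stationary gains.

Put $\ell=\Lambda/\hat\E[\Lambda]$, with $\ell=1$ where the denominator vanishes. Then $B\Lambda=-R\Gamma\ell$ and $M=R\Gamma(1-\ell)$. On each cluster, $\ell$ has $\hat\E$-mean one and lies in some interval $[l,2l]$. Its variance is therefore at most $(1-l)(2l-1)\le1/8$, and
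\begin{equation}\label{var}
\hat\E\big[(2-\tfrac43\ell)^2\big]\le\tfrac49+\tfrac{16}9\cdot\tfrac18=\tfrac23 .
\end{equation}
Identity (\ref{storage}) with $y=zx$ and $v=xd$ gives $\E\int Rx^2(\Gamma^2z^2+2d\Gamma\ell z)\,dt\le0$. Adding $2/3$ of this quantity to $\mathcal Q$ yields
$$\mathcal Q(d)\ge\E\int_0^{\tf}Rx^2\big[d^2+2d\Gamma z(2-\tfrac43\ell)+\tfrac23\Gamma^2z^2\big]dt\ge\E\int_0^{\tf}Rx^2(d+\chi)^2dt,$$
where $\chi=\hat\E[\Gamma z(2-\frac43\ell)]$. The last step uses $\chi^2\le\frac23\hat\E[\Gamma^2z^2]$, which follows from (\ref{var}). The same bound gives $\E[\chi(t)^2]\le C\int_0^t\E[d^2]$. By Gr\"onwall's inequality, $\|d\|\le C\|d+\chi\|$. Hence there are $\alpha_2,\rho>0$ such that, for every stationary $\Gamma$,
\begin{equation}\label{loc}
J(\Gamma')\ge J(\Gamma)+\alpha_2\|\Gamma'-\Gamma\|^2\quad\text{whenever }\Gamma'\in\K_N,\ \|\Gamma'-\Gamma\|\le2\rho .
\end{equation}

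\emph{Step 4: Uniqueness.} Applying (\ref{loc}) in both directions shows that distinct stationary gains are more than $2\rho$ apart. Reduce $h$ so that $\|H\Gamma-\Gamma\|\le\rho$ on $\K_N$. For each stationary $\Gamma$, let
$$\mathcal N_\Gamma=\{\Gamma'\in\K_N:\ \|\Gamma'-\Gamma\|<\rho,\ J(\Gamma')<J(\Gamma)+\alpha_2\rho^2\}.$$
These sets are nonempty, relatively open and disjoint. By (\ref{desc}) and (\ref{loc}), each is invariant under $H$. By (\ref{desc}) and Lemma~\ref{compact}, every orbit of $H$ has a stationary limit point, and so enters one of them. Thus the disjoint open sets $\bigcup_{j\ge0}H^{-j}(\mathcal N_\Gamma)$ cover $\K_N$. Since $\K_N$ is connected, there is only one stationary gain. It is optimal by (i). $\hfill\blacksquare$

\emph{Proof of Theorem~\ref{near}}: The co-state $\Lambda^0$ of the zero gain satisfies $|\Lambda^0|\le C_0$, with $C_0$ independent of the jump process. Let $\bar\Gamma=1+C_0\sup|R^{-1}B^\top|$, and let $\mathcal B$ be the set of gains with $|\Gamma|\le\bar\Gamma$. All implied constants below are uniform on $\mathcal B$ and independent of the jump process.

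By (\ref{spread}), two values of $\Lambda(t)$ in the same mode differ by $O(\kappa-1)$. Since $\Sigma_k\succeq\alpha\bar\mu_kI$, almost everywhere
\begin{equation}\label{close}
\T\Gamma=-R^{-1}B^\top\Lambda+O(\kappa-1).
\end{equation}
Let $\vartheta=\min(1,\bar\Gamma/|\T\Gamma|)$ pointwise. By Lemma~\ref{compact}, $\Gamma\mapsto\vartheta\T\Gamma$ is a continuous map of the closed convex set $\mathcal B$ into a relatively compact subset. Schauder's theorem gives a fixed point $\Gamma$. For this gain, (\ref{close}) implies
$$\Gamma^\top R\Gamma+\Gamma^\top B^\top\Lambda+\Lambda B\Gamma=-(2\vartheta-\vartheta^2)\Lambda BR^{-1}B^\top\Lambda+O(\kappa-1)\preceq O(\kappa-1)I .$$
Apply (\ref{storage}) with $v=-\Gamma y$, so that $y$ is an uncontrolled trajectory. Then
$$\E[y^\top(\Lambda-\Lambda^0)y](t_0)=\E\int_{t_0}^{\tf}y^\top(\Gamma^\top R\Gamma+2\Gamma^\top B^\top\Lambda)y\,dt\le O(\kappa-1)\,\E|y(t_0)|^2 .$$
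As $y(t_0)$ is an arbitrary bounded $\F_{t_0}$-measurable vector, $|\Lambda|\le C_0+O(\kappa-1)$. For $\kappa$ near one, (\ref{close}) now gives $|\T\Gamma|<\bar\Gamma$. So $\vartheta=1$ and $\Gamma$ is stationary.

By (\ref{close}), every stationary gain in $\mathcal B$ has $M=O(\kappa-1)$. If $Q\succeq q_0I$, then $L\succeq q_0I$ and $\lambda_k\ge q_0\alpha\bar\mu_k$. Such a gain therefore has indices of order $\kappa-1$, and $\Theta\le4(1+\epsilon)(\epsilon+\eta)<1$ for $\kappa$ near one. By Theorem~\ref{main}(i), it is optimal, and any optimal $\Gamma'$ satisfies $(\Gamma'-\Gamma)x=0$. Since $\Sigma_k\succ0$ wherever $\bar\mu_k>0$, we get $\Gamma'=\Gamma$. $\hfill\blacksquare$

\emph{Proof of Theorem~\ref{dich}}:

\emph{Part (i)}: The matrix $Z(t)$ depends only on the path of $c$ from time $t$ on. By the Markov property, $\Lambda$ and $M$ are cluster-dependent. Stationarity gives $M_k\Sigma_k=0$, so $\E[mm^\top\delta_k]=M_k\Sigma_kM_k^\top=0$. Now apply Proposition~\ref{causal}(i).

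\emph{Part (ii)}: Let $\mathcal E[t_1,t_2]$ consist of the random variables
$$s_{c(t_2)}\exp\int_{t_1}^{t_2}a_{c(t)}(t)\,dt,$$
where the $s_k$ are positive rationals and the $a_k$ are polynomials with rational coefficients. This is a countable family of bounded variables, closed under multiplication. By right-continuity, it generates $\sigma\{c(t):t_1\le t\le t_2\}$. By the functional monotone class theorem, its span is dense in the corresponding $L^2$ space.

\emph{Step 1: A scalar plant whose optimal gain has $m\ne0$.} For each choice of $(a,s)$, consider the scalar plant
$$A_k=a_k/2,\qquad B=b,\qquad Q=0,\qquad R=1,\qquad S_k=s_k,\qquad x_0=1 .$$
The co-state $\Lambda^0(t)$ of the zero gain is the conditional expectation of the corresponding element of $\mathcal E[t,\tf]$. Suppose all these co-states were cluster-dependent. By countability and density, for almost every $t$ we would have
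$$\E[YY'\delta_k(t)]\,\bar\mu_k(t)=\E[Y\delta_k(t)]\,\E[Y'\delta_k(t)]$$
for all $k$, all bounded $\F_t$-measurable $Y$, and all bounded functions $Y'$ of the path after $t$. Now fix any $t<\tf$, and let $Y'$ depend on finitely many times later than $t$. Approaching $t$ from the right extends the identity to $t$. So $c$ would be Markov, contrary to assumption.

Fix $(a,s)$ for which $\Lambda^0$ is not cluster-dependent. For $b>0$, Theorem~\ref{scalar}(i) provides an optimal gain $\gamma$. Step~1 of its proof gives $|\gamma|\le Cb$ with $C$ independent of $b$. The co-state $\Lambda$ of $\gamma$ therefore tends uniformly to $\Lambda^0$ as $b\to0$. The cluster-dependent processes form a closed subspace of $L^2$, so we can fix $b>0$ for which $\Lambda$ is not among them. Since $x$ never vanishes, $m=(\gamma+b\Lambda)x\ne0$. Let $J^*=J(\gamma)$.

\emph{Step 2: An idle state.} Append the equation $\dot x_2=u_2$ with $x_2(0)=0$, and add $u_2^2$ to the running cost. The gain $\operatorname{diag}(\gamma,0)$ has trajectory $(x,0)$ and co-state $\operatorname{diag}(\Lambda,0)$. It is thus stationary, with cost $J^*$.

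By the density of the span of $\mathcal E[0,t]$ and by countability, there are polynomials $\varphi_k$ with the following property. For $\zeta(t)=\exp\int_0^t\varphi_{c(\tau)}(\tau)\,d\tau$, the bounded functions $h_k=\E[m\zeta\delta_k]$ do not all vanish almost everywhere. Then $\langle m,h\zeta\rangle=\int\sum_kh_k^2\,dt>0$.

Let $\psi=N\mathbf 1_{[0,1/N]}$, and let $\dot\xi=\varphi\xi+\psi x$ with $\xi(0)=0$. As $N\to\infty$, $\xi\to\zeta$ boundedly on $(0,\tf]$. Fix $N$ with $\langle m,h\xi\rangle>0$. For small $\sigma>0$, apply the gain
$$\Gamma'=\begin{bmatrix}\gamma&-h\\ \sigma\psi&\varphi\end{bmatrix}.$$
Its trajectory satisfies $y_1=x+O(\sigma)$ and $y_2=\sigma\xi+O(\sigma^2)$, and $u_2=O(\sigma)$. By (\ref{diff}),
$$J(\Gamma')=J^*-2\sigma\langle m,h\xi\rangle+O(\sigma^2)<J^* .$$
So the stationary gain $\operatorname{diag}(\gamma,0)$ is not optimal.

\emph{Step 3: The averaged law.} In this plant the second columns of $A$, $Q$ and $S$ vanish. Under (\ref{js2}) and (\ref{avg}), the second columns of the $\Lambda_i$ therefore solve a linear homogeneous system with bounded coefficients and zero terminal values. They vanish, and so does the second column of the gain. Then $u_1$ is a scalar cluster-dependent feedback of $x_1$, and the cost is at least $J^*>J(\Gamma')$. $\hfill\blacksquare$

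\end{document}
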